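# Identification of chaotic systems using recurrent neural networks with a fixed hidden layer: weight diffusion under fast sampling and its removal by σ-modification

Claude

*Autonomous unpublished manuscript*

## Abstract

A small on-line error is often taken as evidence that a neural identifier needs no robust modification. This paper finds the steady state of the unmodified normalized gradient law, with fixed gain, as the sampling period $h$ tends to zero. The plant is a chaotic flow with a Gibbs–Markov coding, for example the classical Lorenz system, and its output is smooth and non-constant on the attractor. The network has at least two fixed tanh neurons and trained output weights. For almost every hidden layer, the weights multiplied by $\sqrt h$ converge, in a moving frame, to a nondegenerate isotropic Ornstein–Uhlenbeck process. Hence the mean square on-line error vanishes like $h$, while the mean square error of the learned model grows like $1/h$. With σ-modification the two errors are $O(h^2)$ and $O(1)$.

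## 1. Introduction

A neural identifier rarely matches its plant exactly, so its learning law is usually protected by a dead-zone or by σ-modification [6,13]. Yu [19] argued that this protection can be dropped, because the modeling error is produced by the black box itself. He recommended a normalized gain of order one, and supported it by a dissipation inequality and a simulation of the Lorenz system. He also observed that the weights do not settle. His Lyapunov function measures the weights, but its dissipation term contains only the output error. The inequality therefore does not tell us what the network learns.

Several neighbouring questions have known answers. Bounded disturbances can cause drift when the regressor is poorly exciting [6,17]. High gain slows convergence [18], and its worst case under persistent excitation is studied in [5]. Sinusoidal regressors produce oscillating weights [8], and correlated data bias constant-step gradient descent [15]. When the gain is small compared with the mixing rate of the data, the weights have small Gaussian fluctuations around their optimal values [3]. A fixed gain on a finely sampled plant is the opposite regime: the law takes many full steps before the state has moved appreciably.

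What does the network learn in this regime, from a noise-free chaotic plant? For a fixed hidden layer we give the exact limit law. Under the assumptions listed in the abstract, the steady-state mean square errors behave as follows, with $c_1,c_2>0$.

| | on-line error | error of the learned model |
|---|---|---|
| unmodified law (Theorem 1) | $\sim c_1h$ | $\sim c_2/h$ |
| σ-modification (Theorem 2) | $O(h^2)$ | $O(1)$ |

Thus faster sampling improves the quantity that is monitored and destroys the model. This happens for almost every hidden layer, including those that can approximate the plant very accurately. The modification, which is said in [19, Remark 4] to enlarge the identification error, reduces both errors. To our knowledge, no limit law for the weights was previously known in this regime.

The mechanism is geometric. The law holds the weights near the moving hyperplane that fits the current sample. Inside this hyperplane they are carried by parallel transport, as in Kato's adiabatic construction [14]. The modeling error adds translations, chaos turns these into a Brownian motion, and the only restoring force is a friction of order $h$.

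Diffusion in Euclidean extensions of chaotic systems is known [16], and we use the martingale method of [7,9] for group extensions, together with Brin's idea of testing ergodicity on loops [4]. The genericity statements in that literature allow arbitrary perturbations of the extension. Here the plant and its output are given and only finitely many hidden weights can vary, so nondegeneracy needs a separate argument (Lemma 3).

## 2. Preliminaries

Consider the smooth plant

$$\dot x=X(x),\qquad x\in\mathbb R^N, \tag{1}$$

with flow $\Phi_t$ and smooth scalar output $y(x)$. Let $K$ be a compact forward invariant set, contained in a closed ball $B$. Positive constants $C,c$ may change from line to line. They do not depend on time or on the sampling period. For a function $V$ on $B$, $\|V\|$ is its supremum norm plus its Lipschitz constant.

Let $\Omega$ be the set of one-sided sequences over a finite or countable alphabet, with shift $T$. Put $\operatorname{dist}(\omega,\omega')=\vartheta^j$, where $j$ is the first index of disagreement and $0<\vartheta<1$. The cylinder of a finite word $u$ is $[u]$.

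**Definition 1.** A $T$-invariant probability $\nu$ is a *Gibbs measure* if the conditional probabilities $p(a\omega)$ of the first letter $a$, given the remaining sequence $\omega$, are positive and satisfy $|\log p(a\omega)-\log p(a\omega')|\le C\operatorname{dist}(\omega,\omega')$.

Such a measure is ergodic and has full support. The conditional probability of an initial word $u$, given the later letters, lies between $c\,\nu[u]$ and $C\nu[u]$.

**Definition 2.** Let $\mu$ be an ergodic invariant probability of (1) on $K$, not carried by an equilibrium or a single closed orbit. The plant is *chaotic* if there are a Gibbs measure $\nu$, a Lipschitz map $\pi:\Omega\to K$ and a return time $\tau:\Omega\to(0,\infty)$, with $\inf\tau>0$, such that:

(a) $|\tau(a\omega)-\tau(a\omega')|\le C\operatorname{dist}(\omega,\omega')$ and $\int e^{c\tau}d\nu<\infty$.

(b) $|\Phi_{t+\tau(\omega)}\pi(\omega)-\Phi_t\pi(T\omega)|\le Ce^{-ct}$ for all $\omega$ and $t\ge0$.

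(c) A point $x$ with law $\mu$ can be coupled with a pair $(\omega,s)$, $0\le s<\tau(\omega)$, with law $\nu(d\omega)\,ds/\int\tau\,d\nu$, so that $|\Phi_tx-\Phi_{t+s}\pi(\omega)|\le Ce^{-ct}$ for $t\ge0$.

This is the usual Gibbs–Markov coding along stable leaves. Section 5 verifies it for the Lorenz system. With $\tau_j=\sum_{i<j}\tau\circ T^i$, summing a geometric series in (b) gives, uniformly in $j$,

$$|\Phi_{t+\tau_j(\omega)}\pi(\omega)-\Phi_t\pi(T^j\omega)|\le Ce^{-ct}. \tag{2}$$

We use two published results.

**Property 1** [12]. Let $\mathcal L$ be a bounded operator on a Banach space whose unit ball is relatively compact in a weaker norm $|\cdot|_w$. If $\|\mathcal L^mz\|\le Cr^m\|z\|+C|z|_w$ for all $m$, then the essential spectral radius of $\mathcal L$ is at most $r$.

**Property 2** [11,20]. Let $\mathsf m\circ S^j$ be reverse martingale differences in $L^p$, $p\ge2$, for an ergodic probability-preserving map $S$. The maximum of the first $m$ partial sums has $L^p$ norm at most $C_p\sqrt m\,\|\mathsf m\|_p$. The diffusively rescaled sums converge to a Brownian motion with the covariance of $\mathsf m$. This convergence also holds under any absolutely continuous probability.

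The hidden layer has $d$ neurons and a bias:

$$\phi(x)=\big(1,\tanh(\theta_1^Tx+\theta_1^0),\dots,\tanh(\theta_d^Tx+\theta_d^0)\big)^T.$$

Write $\theta$ for all the hidden weights and put $n=\phi/|\phi|$. Since $n$ stays in an open hemisphere, there is a matrix $E(x)$, depending analytically on $n(x)$, with $(E,n)\in SO(d+1)$. A *frame* at $x$ is a matrix $F=E(x)G$ with $G\in SO(d)$. Along a curve in $B$, frames are transported by

$$\dot F=-n\kappa^T,\qquad \kappa=F^T\dot n,\qquad\text{so that}\quad\dot n=F\kappa. \tag{3}$$

Along the flow, $\dot n=Dn\,X$ is a smooth function of $x$.

**Property 3.** Let two trajectories in $K$ be within $Ce^{-ct}$ of each other. Each transported frame along the first is asymptotic to a unique transported frame along the second, with error $O(e^{-ct})$. The correspondence commutes with right multiplication by $SO(d)$.

Indeed, $\dot G=S(x)G$ with $S=-E^T\dot E$ smooth and skew. For two solutions, the derivative of $G'^TG$ is $G'^T(S(x)-S(x'))G=O(e^{-ct})$.

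## 3. System identification without robust modification

Let $x_k=x(kh)$. A subscript $k$ on a function denotes its value at this sample. The recurrent identifier is

$$\beta\hat y_{k+1}=A\hat y_k+w_k^T\phi_k,\qquad |A|<\beta.$$

The identification error $e_k=\hat y_k-y_k$ satisfies

$$\beta e_{k+1}=Ae_k+w_k^T\phi_k-f_h(x_k), \tag{4}$$

where $f_h=\beta\,y\circ\Phi_h-Ay=f+O(h)$ and $f=(\beta-A)y$. The error of the learned model is

$$\mathcal E(w)=\int(w^T\phi-f_h)^2\,d\mu .$$

We treat two learning laws:

$$w_{k+1}=w_k-\frac{\eta\,\phi_ke_k}{1+|\phi_k|^2},\qquad 0<\eta\le\beta-A, \tag{5a}$$

$$w_{k+1}=w_k-\frac{\eta\,\phi_ke_{k+1}}{1+|\phi_k|^2},\qquad A=0,\ \beta=1,\ 0<\eta\le2. \tag{5b}$$

Law (5a) is one row of law (12) in [19], without the on–off switch, as it is displayed in the simulation section there. Law (5b) is the usual normalized least mean squares algorithm. Define

$$\lambda=\frac{\eta|\phi|^2}{(\beta-A)(1+|\phi|^2)},\qquad g=\frac f{|\phi|},\qquad M=\Big(\frac1\lambda-\frac12\Big)\kappa\kappa^T,\qquad Z(t)=-\int_0^tg\kappa\,ds .$$

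Then $0<\lambda<1$ for (5a) and $0<\lambda<2$ for (5b), so $M\ge0$.

In probabilistic statements, $x(0)$ has law $\mu$, and $F(0)$ is uniformly distributed among the frames at $x(0)$. The process $(x(t),F(t))$, $t\in\mathbb R$, is then stationary. Put

$$\gamma=\frac1d\int\Big(\frac1\lambda-\frac12\Big)|\dot n|^2d\mu,\qquad \Gamma=\frac1d\lim_{t\to\infty}\frac{\mathbb E|Z(t)|^2}{t},\qquad\Theta=\frac{\Gamma}{2\gamma}.$$

**Theorem 1.** *Let the plant be chaotic, let $y$ be non-constant on $\operatorname{supp}\mu$, and let $d\ge2$. For Lebesgue almost every $\theta$, and for either law (5) with fixed gains, $\gamma$ and $\Gamma$ are finite and positive, and the following hold.*

*(i) For small $h$ there is a stationary solution $(w_k,e_k)$ with finite fourth moments. Every solution with deterministic initial values approaches it almost surely and in mean square.*

*(ii) For this solution, as $h\to0$, the process*

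$$Q_h(s)=\sqrt h\,F_k^Tw_k,\qquad k=\lfloor s/h^2\rfloor,$$

*converges in law, locally uniformly in $s$, to the stationary solution of*

$$dQ=-\gamma Q\,ds+\sqrt\Gamma\,dW, \tag{6}$$

*where $W$ is a standard Brownian motion in $\mathbb R^d$. Moreover $(x_0,\sqrt h\,w_0)$ converges in law to $(x,w)$, where $x$ has law $\mu$ and, given $x$, $w$ is centered Gaussian with covariance $\Theta(I-n(x)n(x)^T)$.*

*(iii) The following limits hold as $h\to0$, and all are positive:*

$$h\,\mathbb E|w_k|^2\to d\,\Theta,\qquad h^{-1}\,\mathbb E\,e_k^2\to\Theta\int\frac{|\phi|^2|\dot n|^2}{(\beta-A)^2\lambda^2}\,d\mu,$$

$$h\,\mathbb E\,\mathcal E(w_k)\to\Theta\iint\Big(|\phi(x')|^2-\big(n(x)^T\phi(x')\big)^2\Big)\,d\mu(x)\,d\mu(x').$$

The proof uses five lemmas. The first two are deterministic. The third selects the hidden layers, and the last two give the statistical estimates.

### 3.1. Slow and fast variables

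With $\mathbf 1=(1,1)^T$, set

$$q_k=F_k^Tw_k,\qquad \xi_k=\begin{pmatrix}n_k^Tw_k-g_k\\ (\beta-A)e_k/|\phi_k|\end{pmatrix},\qquad \rho_k=\xi_k-h\frac{\kappa_k^Tq_k}{\lambda_k}\mathbf 1 .$$

The pair $(q_k,\rho_k)$ is an affine coordinate system for $(w_k,e_k)$. With $\alpha=A/\beta$, define

$$J=\begin{pmatrix}1&-\lambda\\1-\alpha&\alpha\end{pmatrix}\ \text{ for (5a)},\qquad J=\begin{pmatrix}1-\lambda&0\\1&0\end{pmatrix}\ \text{ for (5b)}.$$

In both cases $J\mathbf 1+(\lambda,0)^T=\mathbf 1$, and $J$ has spectral radius less than one. For (5a) this follows from $\det J=\alpha+\lambda(1-\alpha)\in(\alpha,1)$ and $0<\operatorname{tr}J=1+\alpha<1+\det J$.

We measure $\rho_k$ and $\xi_k$ in the norm $(\sum_{j\ge0}|J_k^j\,\cdot\,|^2)^{1/2}$. It is uniformly equivalent to the Euclidean norm, $J_k$ contracts it uniformly, and it changes by a factor $1+O(h)$ in one step.

**Lemma 1.** *There is $\vartheta_1<1$ such that, for small $h$ and every trajectory in $K$,*

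$$q_{k+1}=(I-h^2M_k)q_k-hg_k\kappa_k+O(h^2+h|\rho_k|+h^3|q_k|), \tag{7}$$

$$|\rho_{k+1}|\le\vartheta_1|\rho_k|+C(h+h^2|q_k|). \tag{8}$$

*The difference of two solutions satisfies the same relations without the terms that contain neither $q$ nor $\rho$.*

**Proof.** The update is $w_{k+1}=w_k-\Delta_kn_k$. Here $\Delta_k=\lambda_k\xi_k^{(2)}$ for (5a), and $\Delta_k=\lambda_k\xi_k^{(1)}+O(h)$ for (5b). Thus

$$w_{k+1}=F_kq_k+(g_k+\xi_k^{(1)}-\Delta_k)n_k. \tag{9}$$

Taylor's formula and (3) give

$$F_{k+1}^TF_k=I-\tfrac12h^2\kappa_k\kappa_k^T+O(h^3),\qquad F_{k+1}^Tn_k=-h\kappa_k+O(h^2),$$

$$n_{k+1}^TF_k=h\kappa_k^T+O(h^2),\qquad n_{k+1}^Tn_k=1+O(h^2).$$

Multiply (9) by $F_{k+1}^T$ and use $\xi_k^{(1)}-\Delta_k=h(1-\lambda_k)\kappa_k^Tq_k/\lambda_k+O(|\rho_k|+h)$. This gives (7). Multiplying (9) by $n_{k+1}^T$ and using (4) gives

$$\xi_{k+1}=J_k\xi_k+(h\kappa_k^Tq_k,\,0)^T+O(h+h|\xi_k|+h^2|q_k|).$$

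By the identity for $J\mathbf 1$ and by (7), $\rho_{k+1}=J_k\rho_k+O(h+h|\rho_k|+h^2|q_k|)$. This proves (8). Differences of solutions obey the same recursion with $f=f_h=0$. □

Summing (8) and then (7) yields

$$q_k=q_0+Z(kh)-h^2\sum_{j<k}M_jq_j+O\Big(h|\rho_0|+kh^2+h^3\sum_{j<k}|q_j|\Big). \tag{10}$$

By Gronwall's inequality, for each fixed $S$,

$$\max_{k\le S/h^2}|q_k|\le C_S\Big(1+|q_0|+h|\rho_0|+\sup_{t\le S/h}|Z(t)|\Big). \tag{11}$$

Fix $t_0>0$. Let $D(x)\ge0$ be the least eigenvalue of $\int_0^{t_0}M\,dt$ along the trajectory starting at $x$. It is Lipschitz and does not depend on the initial frame. Let $\mathcal G_k$ be the $k$-step transition operator for differences of solutions, in the norm $U=|q|+\sqrt h|\rho|$.

**Lemma 2.** *For small $h$,*

$$\|\mathcal G_k\|\le C\exp\Big(-\frac h{t_0}\int_0^{kh}D(x(t))\,dt+Ckh^3\Big).$$

**Proof.** By Lemma 1, $U_{k+1}\le(1+Ch^{5/2})U_k$. Hence $U_j\le2U_0$ for $j\le\ell=\lfloor t_0/h\rfloor$. Summing the difference versions of (7) and (8) gives first $q_j=q_0+O(hU_0+h|\rho_0|)$, and then

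$$q_\ell=\Big(I-h\int_0^{t_0}M\,dt\Big)q_0+O(h^2U_0+h|\rho_0|),\qquad|\rho_\ell|\le\vartheta_1^\ell|\rho_0|+Ch^2U_0.$$

Therefore $U_\ell\le(1-hD(x_0)+Ch^2)U_0$.

Tile $[0,k]$ by windows of length $\ell$, with any of the $\ell$ possible offsets. The two incomplete windows cost a bounded factor. The geometric mean of the $\ell$ resulting bounds is at most $C\exp(-(h/\ell)\sum_{j\le k-\ell}D(x_j)+Ckh^3)$. Replacing the Riemann sum by its integral proves the claim. □

### 3.2. Almost every hidden layer is nondegenerate

Along a curve $\mathsf c$ in $B$, move $w$ so that $n^Tw=g$ and $\dot w$ is parallel to $n$. Then $q=F^Tw$ satisfies $\dot q=-g\kappa$. The initial and final values of $z=E^Tw$ are thus related by an isometry, the *holonomy*

$$H_{\mathsf c}z=R_{\mathsf c}(z+b_{\mathsf c}),\qquad R_{\mathsf c}=E(\text{end})^TF(\text{end}),\qquad b_{\mathsf c}=-\int g\kappa\,dt,$$

where $F$ starts from $E$. Holonomies compose under concatenation and are inverted by reversal of the curve.

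Given $\omega$, transport $F(0)=E(\pi\omega)$ along the flow. Let $F'$ be the frame along the trajectory of $\pi T\omega$ that is asymptotic to $F(\tau(\omega)+\cdot)$. Define $R(\omega)$ by $F'(0)=E(\pi T\omega)R(\omega)$. For Lipschitz $V:B\to\mathbb R^{d+1}$, put

$$b_V(\omega)=\lim_{t\to\infty}\Big[\int_0^{\tau(\omega)+t}F^TV(\Phi_s\pi\omega)\,ds-\int_0^tF'^TV(\Phi_s\pi T\omega)\,ds\Big]. \tag{12}$$

Write $b=b_{-g\dot n}$ and $H(\omega)z=R(\omega)(z+b(\omega))$. Then $H(\omega)=\lim_{t\to\infty}H_{\mathsf c_t(\omega)}$. The curve $\mathsf c_t(\omega)$ follows the flow from $\pi\omega$ for time $\tau(\omega)+t$, crosses by a segment to $\Phi_t\pi T\omega$, and follows the flow back to $\pi T\omega$.

By Property 3, these limits are approached at the uniform rate $e^{-ct}$, and $|b_V|\le C\|V\|(1+\tau)$. Let $\bar\tau_a=\sup_{[a]}\tau$. On $[a]$, the approximations at time $t$ have Lipschitz constant at most $Ce^{C(\bar\tau_a+t)}$. Optimizing over $t$ gives, for every small $\delta>0$ and $\omega,\omega'\in[a]$,

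$$|R(\omega)-R(\omega')|+\frac{|b_V(\omega)-b_V(\omega')|}{\|V\|}\le C(1+\bar\tau_a)\big(e^{C\bar\tau_a}\operatorname{dist}(\omega,\omega')\big)^\delta. \tag{13}$$

Replace $\vartheta$ by $\vartheta^\delta$. For small $\delta$, Definition 2(a) shows that the Lipschitz constants $C_a$ in (13) satisfy $\sum_a\nu[a]C_a<\infty$.

**Lemma 3.** *Under the assumptions of Theorem 1, almost every $\theta$ has the following properties.*

*(N1) For each nontrivial irreducible orthogonal representation $\varrho$ of $SO(d)$, the only continuous solution of $z(T\omega)=\varrho(R(\omega))z(\omega)$ is zero.*

*(N2) The equation $z(T\omega)=H(\omega)z(\omega)$ has no continuous solution.*

**Proof.** *Step 1: loops.* Fix a letter $a$ and let $\omega^*=aaa\cdots$. For a word $u$, put $\omega^m=a^mu\,\omega^*$. Let $S_m$ be the holonomy of the segment from $\pi\omega^*$ to $\pi\omega^m$, and define

$$H_u=\lim_{m\to\infty}H(T^{m+|u|-1}\omega^m)\cdots H(\omega^m)\,S_m\,H(\omega^*)^{-m}. \tag{14}$$

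Passing from $m$ to $m+1$ replaces $S_m$ by $H(\omega^{m+1})S_{m+1}H(\omega^*)^{-1}$. Both are within $C\vartheta^m$ of the identity. The other factors are isometries with total translation $O(m)$, so the limit exists. Write $H_uz=R_u(z+b_u)$.

If $z$ solves the equation in (N2), then $z(\omega^m)\to z(\omega^*)$ implies that every $H_u$ fixes $z(\omega^*)$. If $z\ne0$ solves the equation in (N1), then $|z|$ is continuous and invariant, hence constant. In that case every $\varrho(R_u)$ fixes $z(\omega^*)\ne0$. It suffices to exclude these common fixed points.

*Step 2: analyticity.* With $\varepsilon_i=e^{2\theta_i^0}$, the neurons are

$$-1+\frac{2\varepsilon_ie^{2\theta_i^Tx}}{1+\varepsilon_ie^{2\theta_i^Tx}}.$$

They are analytic in $(\theta_i,\varepsilon_i)$ for $\varepsilon_i\ge0$, including at $\varepsilon_i=0$. Allow complex parameters within $\delta$ of such a real point. The linear part of the transport equation is then within $C\delta$ of a real skew matrix. Holonomies over time $t$ and their inverses are therefore bounded by $C(1+t)e^{C\delta t}$.

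Only finitely many letters occur in (14). For small $\delta$, the exponential convergence defining $H(\omega)$ and the Hölder bound (13) persist on these letters. After shrinking the neighbourhood, Cauchy's estimate makes $R(\omega)$ uniformly close to orthogonal, so the geometric convergence in (14) persists as well. Thus $H_u$ is analytic, and its Taylor coefficients are the limits of those of its approximations.

*Step 3: saturated neurons.* Put $\varepsilon_i=\varepsilon c_i$ and $\psi_i=2c_ie^{2\theta_i^Tx}$, with $c_i>0$. Then $\phi=\phi^0+\varepsilon(0,\psi)+O(\varepsilon^2)$, where $\phi^0=(1,-1,\dots,-1)$. It follows that

$$n=n^0+\varepsilon E^0L\psi+O(\varepsilon^2),$$

where $n^0,E^0$ are the constant values of $n,E$ at $\varepsilon=0$. The $d\times d$ matrix $L$ is invertible, because no nonzero vector $(0,\psi)$ is parallel to $\phi^0$.

For a closed curve, (3) gives $R_{\mathsf c}=I-\int F(0)^Tn\,\kappa^Tdt$. Here $F(0)^Tn=\varepsilon L(\psi-\psi|_{t=0})+O(\varepsilon^2)$ and $\kappa=\varepsilon L\dot\psi+O(\varepsilon^2)$. Hence

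$$R_{\mathsf c}=I-\varepsilon^2LPL^T+O(\varepsilon^3),\qquad b_{\mathsf c}=-\varepsilon|\phi^0|^{-1}Lr+O(\varepsilon^2), \tag{15}$$

where

$$(P,r)=\mathcal I(\mathsf c):=\Big(\int_{\mathsf c}\psi\,d\psi^T,\ \int_{\mathsf c}f\,d\psi\Big)$$

and $P$ is skew. The map $H_u$ is an iterated limit of holonomies of closed curves. By Step 2, it satisfies (15) with

$$(P_u,r_u)=\lim_{m\to\infty}\Big[\sum_{j<m+|u|}\mathcal I(T^j\omega^m)-m\,\mathcal I(\omega^*)\Big],\qquad \mathcal I(\omega):=\lim_{t\to\infty}\mathcal I(\mathsf c_t(\omega)).$$

Let $\mathcal S$ be the linear span of these pairs. It is spanned by finitely many of them.

*Step 4: closed orbits.* Let $v$ be a word, and let $\tau_v=\tau_{|v|}(v^\infty)$. By (2), the points $\Phi_{j\tau_v}\pi(v^\infty)$ converge to a point of period $\tau_v$. Its orbit $O_v$ is within $Ce^{-ct}$ of $\Phi_t\pi(v^\infty)$, uniformly in $v$.

The sum of $\mathcal I(T^jv^\infty)$ over one period telescopes to $\mathcal I(O_v)$. As in (13), $\mathcal I(\omega)$ is Hölder on sequences using finitely many given letters. Taking for $u$ the $k$-fold repetition of $v$, we obtain $(P_u,r_u)=k\,\mathcal I(O_v)+O(1)$. Thus $\mathcal I(O_v)\in\mathcal S$.

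Periodic sequences are dense in $\Omega$. By Definition 2(c) and the invariance of $\mu$, the closure of $\bigcup_vO_v$ contains $\operatorname{supp}\mu$. There are infinitely many distinct non-equilibrium orbits $O_v$, since otherwise ergodicity would put $\mu$ on one closed orbit or equilibrium. Ergodicity also shows that the derivative of $f$ along the flow does not vanish identically on $\operatorname{supp}\mu$. We can therefore choose distinct non-equilibrium orbits $O_1,\dots,O_d$ among the $O_v$, with $f$ non-constant on $O_1$.

The integral $\oint_{O_1}f\,d\psi_1=-\oint_{O_1}\psi_1\,df$ is, as a function of $\theta_1$, the Laplace transform of a nonzero measure. Choose $\theta_1$ so that it is nonzero and $\psi_1$ is non-constant on each $O_j$. The measures $d\psi_1|_{O_j}$ are nonzero and have disjoint supports, so they are linearly independent. Exponentials span a dense subspace of $C(B)$. We can thus choose $\theta_2,\dots,\theta_d$ so that the $d\times d$ matrix with rows

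$$\Big(\oint_{O_j}f\,d\psi_1,\ \oint_{O_j}\psi_2\,d\psi_1,\ \dots,\ \oint_{O_j}\psi_d\,d\psi_1\Big),\qquad j=1,\dots,d, \tag{16}$$

is invertible.

*Step 5: (N2).* Suppose that $Pz+sr=0$ for all $(P,r)\in\mathcal S$. Integration by parts gives $\oint_{O_j}(sf-z^T\psi)\,d\psi=0$ for every $j$. By (16), the first component forces $s=z_2=\dots=z_d=0$. The second component then forces $z_1=0$.

By (15), the matrices $[\,I-R_u^T,\ b_u\,]$, stacked over finitely many words, have rank $d+1$ for small $\varepsilon>0$. This excludes a common fixed point. The sum of the squares of their maximal minors is analytic in $\theta$ and not identically zero. It is therefore nonzero almost everywhere.

*Step 6: (N1).* First take all $c_i=1$, and let $\mathbf e_j$ be the standard basis. By (16), for each $j\ge2$ some $P^j$ occurring in $\mathcal S$ has first row $\mathbf e_j^T$. Now take $c_1=1$ and $c_2=\dots=c_d=\delta$. As $\delta\to0$, the correspondingly rescaled $P^j$, divided by $\delta$, tends to $\mathbf e_1\wedge\mathbf e_j=\mathbf e_1\mathbf e_j^T-\mathbf e_j\mathbf e_1^T$.

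The matrices $L\mathbf e_1\wedge L\mathbf e_j$ span $L\mathbf e_1\wedge\mathbb R^d$, which generates the Lie algebra $\mathfrak{so}(d)$. Generation is an open condition. So for a small fixed $\delta$, finitely many $LP_uL^T$ generate $\mathfrak{so}(d)$. Their images under $d\varrho$ have no common kernel, and

$$\varepsilon^{-2}(\varrho(R_u)-I)\to-d\varrho(LP_uL^T).$$

The stacked matrices $\varrho(R_u)-I$ thus have full column rank for small $\varepsilon>0$, and by analyticity for almost every $\theta$. There are only countably many $\varrho$. □

From now on $\theta$ satisfies (N1) and (N2).

### 3.3. Diffusion and friction

**Lemma 4.** *The process $(x(t),F(t))$ is ergodic. For Lipschitz $V$, the integral $Y_V(t)=\int_0^tF^TV(x(s))\,ds$ satisfies*

$$\Big\|\sup_{s\le t}|Y_V(s)|\Big\|_{L^8}\le C\|V\|\sqrt t. \tag{17}$$

*The limit $\Gamma$ exists and is positive, and $\sqrt h\,Z(\cdot/h)$ converges in law to $\sqrt\Gamma\,W$.*

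**Proof.** We follow [7,9]. For $\varrho$ as in (N1), the isometry $\mathcal Uz=\varrho(R)^Tz\circ T$ of $L^2(\nu)$ has adjoint

$$\mathcal Lz(\omega)=\sum_ap(a\omega)\,\varrho(R(a\omega))\,z(a\omega).$$

Definition 1 and $\sum_a\nu[a]C_a<\infty$ give

$$|\mathcal Lz|_\infty\le|z|_\infty,\qquad \operatorname{Lip}\mathcal Lz\le\vartheta\operatorname{Lip}z+C|z|_\infty,\qquad|\mathcal L^mz|_\infty\le C(\|z\|_{L^1}+\vartheta^m\operatorname{Lip}z).$$

Hence $\|\mathcal L^{2m}z\|\le C\vartheta^m\|z\|+C\|z\|_{L^1}$ in the Lipschitz norm. The Lipschitz unit ball is compact in $L^1$. By Property 1, $I-\mathcal L$ is Fredholm of index zero on Lipschitz functions.

If $\mathcal Lz=z$, then $\langle z,\mathcal Uz\rangle=\|z\|_{L^2}^2$, so $\mathcal Uz=z$. This holds everywhere by continuity, and (N1) gives $z=0$. Thus $I-\mathcal L$ is invertible.

An $L^2$ solution of $\mathcal Uz=z$ is orthogonal to the range of $I-\mathcal L$, so it vanishes too. By the Peter–Weyl theorem, the map

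$$\tilde T(\omega,G)=(T\omega,R(\omega)G)$$

is ergodic for the product of $\nu$ and Haar measure. The upper time average of a continuous function along the framed trajectory from $(\pi\omega,E(\pi\omega)G)$ is $\tilde T$-invariant, hence almost surely constant. Definition 2(c) and Property 3 transfer this to $(x(t),F(t))$, which is therefore ergodic.

Now let $\varrho$ be the standard representation, which is nontrivial and irreducible because $d\ge2$. By (13), $\mathcal Lb_V$ is Lipschitz with norm at most $C\|V\|$. Put $\chi=(I-\mathcal L)^{-1}\mathcal Lb_V$ and define $\mathsf m$ by

$$b_V=\mathsf m+\mathcal U\chi-\chi .$$

Then $\mathcal L\mathsf m=0$ and $\|\mathsf m\|_{L^p}\le C_p\|V\|$ for every finite $p$. Write $\tilde T^j(\omega,G)=(T^j\omega,G_j)$. Telescoping (12), with (2) and Property 3, shows that along the trajectory of $\pi\omega$,

$$Y_V(\tau_m)=\sum_{j<m}G_j^T\,\mathsf m(T^j\omega)+O(\|V\|). \tag{18}$$

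Since $\mathcal L\mathsf m=0$, the summands are reverse martingale differences. Averaging over $G$ shows that their covariance is $\|\mathsf m\|_{L^2}^2I/d$.

There are at most $Ct$ returns up to time $t\ge1$. Between returns, $Y_V$ changes by at most $\|V\|\,\tau\circ T^j$, and $\max_{j\le m}\tau\circ T^j$ has $L^{16}$ norm $O(m^{1/16})$. Property 2 therefore gives (17), even in $L^{16}$, for trajectories starting at $\pi\omega$. Since $\tau_m/m\to\int\tau\,d\nu$, it also gives convergence to Brownian motion. For $t\le1$, (17) is immediate.

The coupling in Definition 2(c) changes $Y_V$ by $O(\|V\|(1+\tau(\omega)))$ and gives $\omega$ a density proportional to $\tau$. The moment bound survives by Cauchy–Schwarz, and the convergence survives by Property 2.

For $V=-g\dot n$ we have $Y_V=Z$. Together with (17), the convergence gives

$$\Gamma=\frac{\|\mathsf m\|_{L^2}^2}{d\int\tau\,d\nu}.$$

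If $\Gamma=0$, then $b=\mathcal U\chi-\chi$ everywhere. This says $\chi(T\omega)=H(\omega)\chi(\omega)$, contrary to (N2). □

Since $\Gamma>0$, $\dot n$ does not vanish identically on $\operatorname{supp}\mu$, so $\gamma>0$. Averaging over frames and using ergodicity,

$$\frac1t\int_0^tM\,ds\to\gamma I\quad\text{almost surely}. \tag{19}$$

We can therefore fix $t_0$ with $\int D\,d\mu>0$.

**Lemma 5.** *For small $h$, $\mathbb E\|\mathcal G_k\|^8\le Ce^{-ch^2k}$.*

**Proof.** Along almost every trajectory, $\int_0^\infty D\,dt=\infty$. By Definition 2(c) and continuity, there is a word $u$ for which $\int_0^{\tau_{|u|}}D(\Phi_t\pi\omega)\,dt$ exceeds any prescribed constant throughout $[u]$. By (2), we can choose $u$ so that each occurrence of it in a sequence $\omega$ contributes at least $1$ to the integral of $D$, during the corresponding time interval.

Consider the first $m$ consecutive blocks of length $|u|$. Given all later letters, each block equals $u$ with probability at least some $p_0>0$. Except with probability $Ce^{-cm}$, at least $p_0m/2$ of them equal $u$. Also $\int e^{c\tau_m}d\nu\le C^m$, so $\tau_{m|u|}\le Cm$ except with probability $e^{-m}$. Definition 2(c), Cauchy–Schwarz and the exponential tail of $\tau$ now give

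$$\mathbb P\Big(\int_0^tD(x(s))\,ds\le ct\Big)\le Ce^{-ct}.$$

By Lemma 2, $\mathbb E\|\mathcal G_k\|^8\le Ce^{Ckh^3}(e^{-ch^2k}+e^{-chk})$. This proves the claim for small $h$. □

**Proof of Theorem 1.** (i) Divide negative time into blocks of $\lceil h^{-2}\rceil$ steps. On each block, start a solution from $q=\rho=0$. By (8), (11) and (17), its final value, measured by $U$, has $L^8$ norm at most $Ch^{-1/2}$.

By Lemma 5, stationarity and Hölder's inequality, the contribution of the $j$th block to the state at time zero has $L^4$ norm at most $Ce^{-cj}h^{-1/2}$. Solutions started from zero in the remote past thus converge to a stationary solution, with $\|q_k\|_{L^4}\le Ch^{-1/2}$. Stationarity and (8) then improve the bound on $\rho$, so that

$$\|q_k\|_{L^4}\le Ch^{-1/2},\qquad\|\rho_k\|_{L^4}\le Ch. \tag{20}$$

Lemma 5 and the Borel–Cantelli lemma give the attraction of all other solutions.

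(ii) By (10), (11) and (20), uniformly on bounded intervals and in probability,

$$Q_h(s)=Q_h(0)+\sqrt h\,Z(s/h)-\int_0^sM(s'/h)\,Q_h(s')\,ds'+o(1).$$

By stationarity the same holds from any starting time. Lemma 4 and (11) show that $Q_h$ is tight, with continuous limit points. Approximating $Q_h$ by step functions on a fixed grid and using (19), we may replace $M$ by $\gamma I$.

Every limit point therefore solves (6) on the whole real line, and $\sup_s\mathbb E|Q(s)|^2<\infty$ by (20). Solving (6) from a starting time that tends to $-\infty$ gives

$$Q(s)=\sqrt\Gamma\int_{-\infty}^se^{-\gamma(s-s')}\,dW(s').$$

This identifies the limit, whose one-time covariance is $\Theta I$.

Next take any limit law of $(x_0,F_0,Q_h(0))$. For fixed $t$ and $k=\lfloor t/h\rfloor$, the triple $(x_k,F_k,\sqrt h\,q_k)$ has the same law as the original triple, and $\sqrt h(q_k-q_0)\to0$ in probability. So the limit law is invariant when $(x,F)$ moves with the flow and $Q$ is held fixed. The conditional expectation of any bounded function of $Q$, given $(x,F)$, is then invariant, hence constant by Lemma 4. Thus $Q$ is independent of $(x,F)$.

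Finally, (20) gives, in $L^4$,

$$\sqrt h\,w_0=F_0Q_h(0)+O(\sqrt h),\qquad \frac{e_0}{\sqrt h}=\frac{|\phi_0|\,\kappa_0^TQ_h(0)}{(\beta-A)\lambda_0}+O(\sqrt h). \tag{21}$$

Since $FF^T=I-nn^T$, the first relation completes the proof of (ii).

(iii) Fourth moments in (21) are bounded, so second moments converge. With $|\kappa|=|\dot n|$, this gives the three formulas. They are positive because $\Theta>0$ and $\dot n$ does not vanish identically on $\operatorname{supp}\mu$. □

**Remark 1.** For a constant vector $w^*$, (3) gives $\frac{d}{dt}F^Tw^*=-(n^Tw^*)\kappa$. Replacing $f$ by the modeling error $\zeta=f-w^{*T}\phi$ changes $Z$ by a bounded amount. So $\Gamma$ is a quadratic form in $\zeta$, and it does not depend on $\eta$. A better approximation can lower the constant $\Theta$, but it does not change the order $1/h$.

**Remark 2.** For each small $h$, the error system is exponentially stable in mean square, by Lemma 5. Its steady state nevertheless has no bound uniform in $h$. By (iii), the product $\mathbb Ee_k^2\cdot\mathbb E\mathcal E(w_k)$ tends to a positive constant. A bound on the on-line error, such as those sought in [19], therefore cannot certify the model.

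## 4. System identification with σ-modification

Add the leakage term $-\sigma hw_k$ to the right side of (5a) or (5b), with $0<\sigma\le1$ fixed.

**Theorem 2.** *Let the plant, the output and the hidden layer be as in Theorem 1. The modified law has the following properties.*

*(i) For $h\le h_0(\sigma)$, every trajectory in $K$ and all initial values,*

$$\limsup_{k\to\infty}|w_k|\le C/\sigma,\qquad\limsup_{k\to\infty}|e_k|\le Ch/\sigma.$$

*(ii) Let $x(0)$ have law $\mu$, with deterministic initial values for the identifier. For every $w^*$, with $\zeta=f-w^{*T}\phi$,*

$$\limsup_{h\to0}\ \limsup_{k\to\infty}\ \mathbb E|w_k-w^*|^2\le C\Big(\sigma|w^*|^2+\frac{\|\zeta\|^2}{\sigma}\Big),$$

*where $C$ depends only on the plant and the hidden layer.*

**Proof.** The expansions in the proof of Lemma 1 now give

$$q_{k+1}=(1-\sigma h)q_k-hg_k\kappa_k+O(h^2+h|\xi_k|+h^2|q_k|),$$

$$|\xi_{k+1}|\le\vartheta_1|\xi_k|+Ch(1+|q_k|).$$

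For small $h$, the quantity $U_k=|q_k|+\sqrt h|\xi_k|$ satisfies $U_{k+1}\le(1-\sigma h/2)U_k+Ch$. Hence $\limsup|q_k|\le C/\sigma$, and then $\limsup|\xi_k|\le Ch/\sigma$. These bounds are uniform over trajectories, and they prove (i).

Let $q^\circ$ solve $\dot q^\circ=-\sigma q^\circ-g\kappa$ with $q^\circ(0)=0$. Its samples satisfy the recursion for $q_k$ up to $O(h^2/\sigma)$. Thus $\limsup|q_k-q^\circ(kh)|\le Ch/\sigma^2$. The difference $\tilde q=q^\circ-F^Tw^*$ satisfies

$$\dot{\tilde q}=-\sigma\tilde q-F^TV,\qquad V=\sigma w^*+\frac{\zeta}{|\phi|}\dot n.$$

Integration by parts gives

$$\tilde q(t)=e^{-\sigma t}\big(\tilde q(0)-Y_V(t)\big)-\sigma\int_0^te^{-\sigma(t-s)}\big(Y_V(t)-Y_V(s)\big)\,ds.$$

By (17) and stationarity,

$$\limsup_{t\to\infty}\|\tilde q(t)\|_{L^2}\le C\|V\|\sigma^{-1/2}\le C(\sigma|w^*|+\|\zeta\|)\,\sigma^{-1/2}.$$

The remaining component of the weight error is $n_k^T(w_k-w^*)=\zeta_k/|\phi_k|+\xi_k^{(1)}$. Since $\sigma\le1$, it is covered by the same bound as $h\to0$. This proves (ii). □

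**Remark 3.** Part (i) needs no knowledge of the modeling error. If $0<\|\zeta\|\le|w^*|$, the choice $\sigma=\|\zeta\|/|w^*|$ makes the bound in (ii) at most $2C|w^*|\,\|\zeta\|$. Leakage pulls the weights toward zero, yet it brings them close to $w^*$. The reason is that the rotating frame averages out the bias $\sigma F^Tw^*$.

## 5. Lorenz system

The benchmark of [19] is, after relabeling the coordinates,

$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3 .$$

Let $K$ be a compact trapping region and $\mu$ the physical measure of the attractor. The following structure is established in [2, Section 2] and [1, Sections 2–4], on the basis of Tucker's verification of the attractor [10].

- There is a cross-section made of uniformly contracting strong stable leaves through a curve $\bar Y$.
- The quotient of a return map to this section is a uniformly expanding $C^{1+\epsilon}$ map of $\bar Y$, with countably many full branches and bounded distortion. Its invariant density is Hölder and bounded away from zero.
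- The return time is constant on stable leaves and bounded below. It has exponential tails, and its compositions with the inverse branches have uniformly bounded derivatives.
- The measure $\mu$ is the image of the corresponding suspension measure, and it is mixing.

Let $\pi(\omega)\in\bar Y$ be the point with itinerary $\omega$, and let $\tau$ be the return time. Expansion makes $\pi$ Lipschitz for a suitable $\vartheta$, and bounded distortion gives the Gibbs property. The third item gives Definition 2(a). Contraction along stable leaves gives (b) and (c). The Lorenz system is therefore chaotic in the sense of Definition 2, and none of its coordinates is constant on the attractor.

**Corollary.** *Theorems 1 and 2 hold for each coordinate of the classical Lorenz system, for every $d\ge2$ and almost every hidden layer.*

The values $\beta=4$, $A=0.8$, $\eta=1$ used in [19] are admissible in (5a). With these gains, and hidden weights drawn from any density, the network almost surely has the following behaviour as $h\to0$. Its steady-state on-line error tends to zero in mean square, while its expected model error exceeds that of the zero network by a factor of order $1/h$.

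## 6. Conclusion

For chaotic plants in the sense of Definition 2, and almost every fixed hidden layer with at least two neurons, the unmodified normalized gradient law has a Gaussian limiting steady state under fast sampling. Its weights have size $h^{-1/2}$ although its on-line error has size $h^{1/2}$. A leakage of order $h$ per step removes the weight growth and also improves the on-line error.

The results are asymptotic for a fixed network and a fixed gain, and they do not estimate how small $h$ must be. They do not cover training of the hidden layer, the on–off switch of [19], or gains that decrease with $h$.
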